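\documentclass[onecolumn,eqsecnum,nofootinbib]{revtex4-2}
\usepackage{mathtools,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\dd{\mathrm{d}}
\def\e{\mathrm{e}}
\def\Qc{Q_{\text{c}}}
\def\Qo{Q^{\star}}
\def\Tc{T_{\text{c}}}
\def\To{T^{\star}}
\def\jc{j_{\text{c}}}

\begin{document}

\title{Sharp limits on current control in nonlinear and layered diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A time-dependent current can drive more charge through a diffusion-limited interface than the best constant current.
For linear diffusion in a homogeneous half-line, Mannattil and Mahadevan showed that the gain is at most $4/\pi-1\approx27\%$.
We find the largest possible gain in four broader classes of media, at every ratio $\kappa>1$ of the maximum allowed current to the best constant current.
For one-dimensional media with a uniform initial state and any smooth, positive, concentration-dependent diffusivity, the capacity ratio is at most $\sqrt{2-\kappa^{-2}}$ on a homogeneous half-line, $(3\kappa-2)/(2\kappa-1)$ in a homogeneous sealed slab, and $2-1/\kappa$ when the diffusivity also carries a position-dependent factor.
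On the homogeneous half-line, at most half of the charging time can be saved.
For linear media with a completely monotone transfer function, which include all multilayers, the largest gain is that of a resistor and a capacitor in series, and we compute it.
Each capacity bound is sharp for every $\kappa$.
\end{abstract}

\maketitle

\section{Introduction}

An electrode can sustain a current only while diffusion keeps the concentration at its surface within safe limits.
Under a constant current, the limit is reached at Sand's time~\cite{sand}, which in lithium cells marks the onset of dendritic growth~\cite{bai}.
More charge can be passed in the same time by starting with a large current and then tapering it.
Real electrodes, however, are finite and often layered, and their diffusivity can vary strongly with concentration.
How much can a shaped current gain when these properties are not known in detail?

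The closest earlier result is due to Mannattil and Mahadevan~\cite{mm}.
For a constant diffusivity on a half-line, they computed the optimal ``bang--ride'' current, which stays at its cap until the concentration limit is met and then holds the concentration there.
They deduced that the capacity exceeds its constant-current value by a factor of at most $4/\pi$, and that the charging time is at least $\pi^2/16$ times its constant-current value.
Their finite and two-layer examples are also linear, and the gains in them are obtained numerically or from the half-line approximation.
Work in control theory gives conditions for bang--ride currents to be optimal~\cite{drummond,taghavian,shi}, which is a separate question from the size of the gain.

Two other fields contain related ideas.
For linear media, a classical renewal estimate~\cite{erickson} can be read as a bound of $2$ on the capacity ratio.
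In soil physics, the analogue of Sand's time is the ponding time under steady rain.
It is known exactly for sharp wetting fronts~\cite{green,mein} and for a solvable family of soils~\cite{broadbridge}.
Other soils are commonly treated by the time compression approximation, which regards the admissible flux as a function of the amount already absorbed.
Its error has been computed for a constant diffusivity~\cite{liu} and studied by approximate methods more generally~\cite{parlange}.

In this paper, we prove the bounds in Table~\ref{tab}.
Each holds for every nonnegative protocol, and each is the exact supremum over its class of media at the given current cap.
The nonlinear bounds follow from a rigorous one-sided counterpart of time compression, which limits all protocols in terms of constant-current data alone.
For the slab, we also prove that the constant-current capacity is a concave function of the inverse current, whatever the concentration dependence of the diffusivity.
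The linear bound comes from comparing the medium with a circuit chosen to match it.
It shows that the value $4/\pi$ is already exceeded by linear two-layer media of the type used in Ref.~\cite{mm}.

\begin{table}[h]
\caption{Largest ratio of the optimal capacity $\Qo$ to the best constant-current capacity $\Qc$ when the current cap is $\kappa$ times the best constant current. The last three rows concern the one-dimensional model in Eq.~\eqref{eq:model}.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{llccl}
Medium & Supremum of $\Qo/\Qc$ & $\kappa=2$ & $\kappa\to\infty$ & \\
\hline
Constant $D$, half-line & $\frac{2}{\pi}\big[\kappa\sin^{-1}(1/\kappa)+\sqrt{1-\kappa^{-2}}\big]$ & 1.218 & $4/\pi$ & Ref.~\cite{mm}\\
Linear, any layering & $G(\kappa)$, Eq.~\eqref{eq:G} & 1.285 & 1.298 & Theorem~\ref{th:linear}\\
Any $D(c)$, half-line & $\sqrt{2-\kappa^{-2}}$ & 1.323 & $\sqrt2$ & Theorem~\ref{th:half}\\
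Any $D(c)$, slab & $(3\kappa-2)/(2\kappa-1)$ & 1.333 & $3/2$ & Theorem~\ref{th:slab}\\
Any $\sigma(x)D(c)$ & $2-1/\kappa$ & 1.500 & $2$ & Theorem~\ref{th:layers}
\end{tabular}
\end{ruledtabular}
\end{table}

As in Ref.~\cite{mm}, the medium starts from a uniform state, and only the current and the boundary concentration are constrained.
Our nonlinear results are one-dimensional, with a sealed far end and a diffusivity of the product form $\sigma(x)D(c)$.
Sharpness refers to a class of media, so a particular material may gain much less.

Section~\ref{sec:half} sets up the nonlinear problem and treats the half-line.
Finite slabs are the subject of Sec.~\ref{sec:slab}, and layered media, both nonlinear and linear, of Sec.~\ref{sec:layers}.
Section~\ref{sec:conclusion} closes with open questions.
The longer proofs are given in Appendices~\ref{app:comparison}--\ref{app:linear}.

\section{Electrodeposition with a variable diffusivity}
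\label{sec:half}

During electrodeposition, the salt concentration at the electrode falls from its bulk value to nearly zero, and the diffusivity need not stay constant over this range.
We begin with a model that allows for this and is general enough to serve in the later sections.

\subsection{Nonlinear diffusion in one dimension}

Let $c(x,t)$ be the departure of the concentration from its initial value, in units of the largest departure allowed at the boundary.
Depletion and saturation are then both described by the constraint $c(0,t)\le1$.
With the Faradaic prefactor absorbed into the current density $j(t)$, the model on $0<x<L\le\infty$ is
\begin{equation}
\partial_tc=-\partial_xf,\qquad f=-\sigma(x)D(c)\,\partial_xc,\qquad c(x,0)=0,\qquad f(0,t)=j(t),
\label{eq:model}
\end{equation}
with $f(L,t)=0$ if $L$ is finite.
The factor $\sigma$ is measurable and lies between two positive constants.
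The function $D$ is smooth and positive on $\mathbb{R}$, and is taken to be constant for large $|c|$.
The medium is \emph{homogeneous} if $\sigma$ is constant, in which case $\sigma$ can be absorbed into $D$.
We write
\begin{equation}
\Phi(c)=\int_0^c\dd z\,D(z),\qquad r(x)=\int_0^x\frac{\dd x'}{\sigma(x')},\qquad Q(t)=\int_0^t\dd s\,j(s).
\end{equation}
For bounded measurable $j$, standard theory~\cite{lions,lsu} gives a unique weak solution $c\in C([0,T];L^2)\cap L^2(0,T;H^1)$.

A bounded protocol $j\ge0$ is \emph{admissible} on $[0,T]$ if $c(0,t)\le1$ for almost every $t$ in that interval.
Let $\jc$ be the supremum of the admissible constant currents, and let $\Qc=\jc T$.
Let $\Qo$ be the supremum of $Q(T)$ over admissible protocols with $j\le j_0$.
We measure the cap by
\begin{equation}
\kappa=j_0/\jc .
\end{equation}
Nothing can be gained over a constant current when $\kappa\le1$, so we assume $1<\kappa<\infty$ throughout.

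\subsection{Bounding dynamic currents by constant currents}

It is convenient to label a constant current by $\ell=1/j$, the time it takes to pass a unit of charge.
Let $h(q,\ell)$ be the boundary concentration once this current has passed a charge $q$.
Appendix~\ref{app:comparison} shows that $h$ is continuous and nondecreasing in $q$, that it is nonincreasing in $\ell$, and that $0<\jc<\infty$.
The safe constant-current experiments form the set $S$ below, whose lower edge we call the \emph{rate curve}:
\begin{equation}
S=\{(q,\ell):q\ge0,\ \ell>0,\ h(q,\ell)\le1\},\qquad
\Lambda(q)=\inf\{\ell:(q,\ell)\in S\}.
\end{equation}
The function $\Lambda$ is nondecreasing, with values in $[0,\infty]$.
Its reciprocal is the largest constant current that can deliver the charge $q$, so it carries the same information as a plot of Sand's capacity against current.

\begin{theorem}
\label{th:envelope}
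In any medium of the form \eqref{eq:model}, an admissible protocol with $j\le j_0$ that delivers a charge $Q$ in a time $T$ satisfies
\begin{equation}
T\ge\int_0^Q\dd q\,\max\{1/j_0,\Lambda(q)\}.
\label{eq:envelope}
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:comparison}, compares the protocol with a succession of ever slower constant-current solutions.

When comparing capacities, we rescale $t$ by $T$ and $x$ by $\Qc$.
This preserves each class of media and gives
\begin{equation}
T=\jc=\Qc=1,\qquad j_0=\kappa .
\label{eq:units}
\end{equation}
The point $(j,1/j)$ then lies in $S$ for $j<1$ and outside $S$ for $j>1$.
Letting $j\to1$ and using the monotonicity of $h$, we obtain
\begin{equation}
\Lambda(q)\le1\quad(q<1),\qquad \Lambda(q)\ge1\quad(q>1).
\label{eq:anchor}
\end{equation}

\subsection{Capacity and charging-time gains on the half-line}

For a prescribed charge $Q_0>0$, let $\Tc=Q_0\Lambda(Q_0)$ be the best constant-current charging time.
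Let $\To$ be the infimum of the charging times of admissible protocols with the cap $j_0=\kappa Q_0/\Tc$.

\begin{theorem}
\label{th:half}
On a homogeneous half-line, for every $D(c)$ as above and every $\kappa>1$,
\begin{equation}
\frac{\Qo}{\Qc}\le\sqrt{2-\kappa^{-2}}
\qquad\text{and}\qquad
\frac{\To}{\Tc}\ge\frac{1+\kappa^{-2}}{2}.
\end{equation}
Neither bound can be improved for any $\kappa$.
\end{theorem}

To prove the bounds, note that the problem is invariant under $(x,t,j)\mapsto(\lambda x,\lambda^2t,j/\lambda)$.
Hence $h(\lambda q,\lambda\ell)=h(q,\ell)$, and $\Lambda$ is proportional to $q$.
In the units of Eq.~\eqref{eq:units}, Eq.~\eqref{eq:anchor} forces $\Lambda(q)=q$.
For $Q\ge1/\kappa$, Theorem~\ref{th:envelope} now reads
\begin{equation}
1\ge\int_0^Q\dd q\,\max\{1/\kappa,q\}=\tfrac12\left(Q^2+\kappa^{-2}\right),
\end{equation}
which is the first bound.
The second follows from the same integral on putting $Q=Q_0$ and $\Lambda(q)=q\Tc/Q_0^2$ in Eq.~\eqref{eq:envelope}.

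Appendix~\ref{app:sharp} proves that both bounds are approached when $D$ is concentrated near $c=1$.
This is the sharp-front limit of Green and Ampt~\cite{green,mein}, so the theorem identifies that classical model as the extreme case.
In the limit $\kappa\to\infty$, it says that the time compression approximation never overestimates the ponding time, an effect computed for a constant diffusivity in Ref.~\cite{liu}.

The argument relied on the absence of a length scale.
We next ask what remains of it when the electrode has a finite thickness.

\section{Charging of finite anodes}
\label{sec:slab}

An intercalation anode may fill almost uniformly over one range of concentrations and develop a steep front over another.
Its rate curve is then far from a straight line through the origin.
It nevertheless retains enough structure to fix the largest gain.

\subsection{Convexity of the rate curve}

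\begin{theorem}
\label{th:convex}
For a homogeneous slab of finite thickness and every $D(c)$ as above, the set $S$ is convex.
Thus $\Lambda$ is convex, and Sand's capacity is a concave function of the inverse current.
\end{theorem}

No monotonicity or convexity of $D$ is needed.
The proof, in Appendix~\ref{app:convex}, applies a maximum principle to the Legendre transforms of three constant-current solutions.

\subsection{Capacity gains in a slab}

\begin{theorem}
\label{th:slab}
For a homogeneous slab of any finite thickness, every $D(c)$ as above, and every $\kappa>1$,
\begin{equation}
\frac{\Qo}{\Qc}\le\frac{3\kappa-2}{2\kappa-1}.
\label{eq:slab}
\end{equation}
The bound cannot be improved for any $\kappa$.
\end{theorem}

In the units of Eq.~\eqref{eq:units}, the point $(1,1)$ lies on the boundary of the convex set $S$.
There is therefore a nonzero pair $(\alpha,\beta)$ with $\alpha(q-1)\le\beta(\ell-1)$ on $S$.
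Since $S$ contains $(0,\ell)$ for all $\ell>0$, the limits $\ell\to\infty$ and $\ell\to0$ give $0\le\beta\le\alpha$.
Set $m=\beta/\alpha\in[0,1]$.

If $m=0$, then $\Lambda(q)=\infty$ for $q>1$, and Theorem~\ref{th:envelope} gives $\Qo\le1$.
Otherwise, $\Lambda(q)\ge1+(q-1)/m$.
Write $p=1-1/\kappa$, and suppose that an admissible protocol with $j\le\kappa$ delivers $1+g$, where $g\ge0$.
Then
\begin{align}
1&\ge\int_0^{1+g}\dd q\,\max\left\{1-p,\,1+\frac{q-1}{m}\right\}
=(1+g)(1-p)+\frac{(g+mp)^2}{2m}\notag\\
&\ge(1+g)(1-p)+2gp .
\label{eq:slabint}
\end{align}
Hence $g\le p/(1+p)$, which is Eq.~\eqref{eq:slab}.
Both inequalities in Eq.~\eqref{eq:slabint} are equalities when $m=1/(1+p)$ and $g=mp$.
Appendix~\ref{app:sharp} constructs slabs that approach this case.
They first fill uniformly to an intermediate concentration and are then invaded by a front.

A finite thickness thus raises the largest possible gain from $41\%$ to $50\%$.
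To go further, the transport properties must vary in space.

\section{Layered electrodes}
\label{sec:layers}

A thin, poorly conducting layer in front of a fast reservoir was used in Ref.~\cite{mm} to describe sodium--potassium anodes.
Such two-layer media turn out to be extremal, in a limiting sense, for both nonlinear and linear diffusion.

\subsection{Capacity gains in nonlinear layers}

\begin{theorem}
\label{th:layers}
For every medium of the form \eqref{eq:model} and every $\kappa>1$, we have $\Qo/\Qc\le2-1/\kappa$.
The bound cannot be improved for any $\kappa$, even when $\sigma$ describes only two layers.
\end{theorem}

Indeed, for $Q\ge1$, Eqs.~\eqref{eq:envelope} and \eqref{eq:anchor} give $1\ge1/\kappa+(Q-1)$.
Sharpness is proved in Appendix~\ref{app:sharp}.
The examples there are strongly nonlinear, and we now show that linear media obey a much smaller bound.

\subsection{Optimal currents in linear media}

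Let the constrained boundary value be
\begin{equation}
y(t)=Rj(t)+\int_0^t\dd s\,Z(t-s)j(s)=(\dd U*j)(t),
\qquad U(t)=R+\int_0^t\dd s\,Z(s).
\label{eq:linear}
\end{equation}
Here $Z$ is the transfer function and $R\ge0$ is an optional interfacial resistance.
Admissibility now means $y\le1$ almost everywhere.
A measure such as $\dd U$ always includes the atom $U(0)$ at the origin.
We make the following assumption.

\begin{quote}
(L) There is a function $V$ such that $\dd U*\dd V$ is Lebesgue measure on $[0,\infty)$, and both $U$ and $V$ are nonnegative, nondecreasing, continuous and concave.
\end{quote}

Physically, $V(t)$ is the charge drawn when the boundary is held at its limit from the start.
Assumption (L) holds whenever $U\not\equiv0$ and $Z$ is locally integrable and completely monotone, that is, a nonnegative mixture of the functions $\e^{-\lambda t}$ with $\lambda\ge0$.
The Laplace transforms $\hat Z(s)$ of such measures $\dd U$ are exactly the nonzero Stieltjes functions.
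If $\hat Z$ is one of these, so is $1/[s\hat Z(s)]$~\cite[Chaps.~6 and 7]{ssv}, and we take it as the transform of $\dd V$.
The half-line, slab and multilayer transfer functions derived in Ref.~\cite{mm} are all completely monotone.

Under (L), we have $\jc=1/U(T)$ and $Q=\dd V*y$.
An admissible protocol with $j\le j_0$ satisfies $y\le P$, where $P=\min\{j_0U,1\}$.
Null sets do not matter here, because an atom in $\dd V$ forces $R=0$, and $y$ is then continuous.
Conversely, $0\le\dd P\le j_0\,\dd U$, so the measure $\dd V*\dd P$ has a density $j^\star$ between $0$ and $j_0$.
The response to $j^\star$ is exactly $P$.
Therefore
\begin{equation}
\Qo=\int_{[0,T]}\dd V(s)\,\min\{j_0U(T-s),1\}.
\label{eq:Qlin}
\end{equation}
The current $j^\star$ is the bang--ride protocol.
Its existence and admissibility, assumed for general transfer functions in Ref.~\cite{mm}, are thus automatic under (L).
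Optimality for a concave step response was proved in discrete time in Ref.~\cite{taghavian}.

\subsection{Capacity gains in linear media}

Let $a_*\approx1.7933$ be the positive root of $\e^a=1+a+a^2$.
For $\kappa>1$, define
\begin{equation}
G(\kappa)=1+(\bar\kappa-1)\,\e^{-\xi},
\quad\text{where}\quad
\bar\kappa=\min\{\kappa,1+a_*\},\quad \e^{\xi}=1+\bar\kappa\xi,\quad \xi>0 .
\label{eq:G}
\end{equation}

\begin{theorem}
\label{th:linear}
For every linear medium satisfying (L), every $T>0$ and every $\kappa>1$, we have $\Qo/\Qc\le G(\kappa)$.
For each $\kappa$, equality holds for a resistor and a capacitor in series, and it is approached by two-layer linear diffusion with $R=0$.
\end{theorem}

In the units of Eq.~\eqref{eq:units}, the series circuits have the step responses
\begin{equation}
U_a(t)=\frac{1+at}{1+a},\qquad a\ge0 .
\end{equation}
Set $k=\min\{\kappa,1+a\}$.
Set $\tau=0$ if $a\le\kappa-1$, and $\tau=(1+a-\kappa)/(\kappa a)$ otherwise.
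The current
\begin{equation}
j_a(t)=\begin{cases}k,&t<\tau;\\ k\,\e^{-a(t-\tau)},&t\ge\tau,\end{cases}
\label{eq:ja}
\end{equation}
produces the response $\min\{\kappa U_a,1\}$ in the circuit, so it is optimal there.
Let $Q_a$ be the charge it delivers by $t=1$.
The main step, carried out in Appendix~\ref{app:linear}, is to show that every medium satisfying (L) has $\Qo\le Q_a$ for some $a\ge0$.
The two-layer limit is treated there as well.

It remains to maximize $Q_a$, which equals $1$ at $a=0$.
With $\xi=(1+a)(1-1/\kappa)$, integration of Eq.~\eqref{eq:ja} gives
\begin{equation}
\begin{aligned}
Q_a&=\frac{(1+a)(1-\e^{-a})}{a},&
\frac{\dd Q_a}{\dd a}&=\frac{1+a+a^2-\e^a}{a^2\e^{a}},&&0<a\le\kappa-1;\\
Q_a&=1+\frac{1-\kappa\e^{-\xi}}{a},&
\frac{\dd Q_a}{\dd a}&=\frac{1+\kappa\xi-\e^{\xi}}{a^2\e^{\xi}},&&a\ge\kappa-1.
\end{aligned}
\end{equation}
Each of $1+a+a^2-\e^a$ and $1+\kappa\xi-\e^\xi$ changes sign once on the positive axis, from positive to negative.
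They agree at the junction, where $\xi=a=\kappa-1$.
The maximum is therefore at $a=a_*$ if $\kappa\ge1+a_*$, and at $\e^\xi=1+\kappa\xi$ otherwise.
Substitution gives $G(\kappa)$ in both cases.

In particular, the largest linear gain stops growing once the cap reaches about $2.8\,\jc$.
The charging time behaves differently.
For $a>\kappa-1$, the current $j_a$ delivers $\Qc=1$ at the time $\tau+(\ln\kappa)/a$, which tends to $1/\kappa$ as $a\to\infty$.
Hence the trivial bound $\To\ge\Tc/\kappa$ is the best one that holds throughout the class (L).

\section{Conclusions}
\label{sec:conclusion}

The $27\%$ limit of Ref.~\cite{mm} is the first in a sequence of sharp limits on what current control can achieve.
With a large current cap, the gain can approach about $30\%$ in linear layered media.
With a concentration-dependent diffusivity in one dimension, it can approach $41\%$ on a homogeneous half-line, $50\%$ in a homogeneous slab, and $100\%$ in a layered medium.
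We have also found the exact limit at every finite cap.

Theorem~\ref{th:envelope} can be used without fitting a diffusivity, since its only input is a set of constant-current capacities.
A measured protocol that violates Eq.~\eqref{eq:envelope} would rule out every model of the form \eqref{eq:model}.
We have not determined whether Theorem~\ref{th:convex}, and with it the $50\%$ limit, extends to cylindrical or spherical particles.
Nonuniform initial states and nonlinear transport in several dimensions also remain to be studied.

\appendix

\section{Comparison of protocols}
\label{app:comparison}

\subsection{A comparison principle}

We compare integrated concentrations, a familiar device for nonlinear diffusion~\cite{vazquez}.
Let $W(x,t)=\int_0^t\dd s\,f(x,s)$ be the charge that has crossed the depth $x$.
By Eq.~\eqref{eq:model},
\begin{equation}
\partial_tW=-\sigma\,\partial_x\Phi(c),\qquad c=-\partial_xW,\qquad W(0,t)=Q(t),\qquad W(x,0)=0,
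\label{eq:W}
\end{equation}
and $W(L,t)=0$ if $L$ is finite.

\begin{lemma}
\label{lem}
For $i=1,2$, let $W_i$, $\partial_tW_i$, $c_i=-\partial_xW_i$ and $\partial_xc_i$ be square integrable on $(0,L)\times(t_1,t_2)$ with the weight $\e^{-x}$. Assume that
\begin{enumerate}
\item[(i)] $\partial_tW_1\le-\sigma\partial_x\Phi(c_1)$ and $\partial_tW_2\ge-\sigma\partial_x\Phi(c_2)$ almost everywhere on $\{W_1>W_2\}$;
\item[(ii)] $W_1\le W_2$ at $t=t_1$, and at $x=L$ if $L$ is finite;
\item[(iii)] for almost every $t$, either $W_1(0,t)\le W_2(0,t)$ or $c_1(0,t)\le c_2(0,t)$.
\end{enumerate}
Then $W_1\le W_2$.
\end{lemma}

To see this, set $E=(W_1-W_2)_+$ and $\psi=\Phi(c_1)-\Phi(c_2)$.
Subtract the inequalities in (i), multiply by $E\e^{-x}/\sigma$, and integrate by parts:
\begin{equation}
\frac12\frac{\dd}{\dd t}\int_0^L\dd x\,\frac{E^2\e^{-x}}{\sigma}
\le(\psi E)\big|_{x=0}-\int_{E>0}\dd x\,\big[\psi\,(c_1-c_2)+\psi E\big]\e^{-x}.
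\end{equation}
The boundary term is nonpositive by (iii).
Since $\psi\,(c_1-c_2)\ge\psi^2/\max D$, the remaining term is at most $\frac14\max D\int\dd x\,E^2\e^{-x}$.
Gr\"onwall's inequality gives $E=0$, proving the lemma.

We will also use the following consequence of $c_i=-\partial_xW_i$, valid at any time when both $c_i$ are continuous in $x$:
\begin{equation}
W_1\le W_2\ \text{ and }\ W_1(0,t)=W_2(0,t)\quad\Longrightarrow\quad c_1(0,t)\ge c_2(0,t).
\label{eq:touch}
\end{equation}

\subsection{Constant-current solutions}

Comparison with the functions $0$ and $Q(t)$ gives $0\le W\le Q(t)$ for any protocol.
For a constant current $j$ and $s>0$, two further applications of Lemma~\ref{lem} give
\begin{equation}
W(x,t)\le W(x,t+s)\le W(x,t)+js .
\label{eq:shift}
\end{equation}
Thus $0\le f\le j$.
It follows that $c$ is nonincreasing and uniformly Lipschitz in $x$, and hence jointly continuous.
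The function $W$ is convex in $x$ and nonnegative, and it vanishes at the far end, so $c\ge0$.
The second inequality in Eq.~\eqref{eq:shift} is an equality at $x=0$, so $c(0,t)$ is nondecreasing by Eq.~\eqref{eq:touch}.

Now put $j=1/\ell$ and use the charge as the clock, writing $w(x,q;\ell)=W(x,\ell q)$.
Then
\begin{equation}
\partial_qw=-\ell\sigma\,\partial_x\Phi(c)\in[0,1],\qquad w(0,q;\ell)=q .
\label{eq:w}
\end{equation}
Because $\partial_qw\ge0$, this function is a subsolution of the same equation with any larger $\ell$.
Lemma~\ref{lem} shows that $w$ is nondecreasing in $\ell$, and Eq.~\eqref{eq:touch} that $h$ is nonincreasing in $\ell$.

We record two estimates.
The bounds $f\le1/\ell$ and $c\le q/x$ give
\begin{equation}
\Phi\big(h(q,\ell)\big)\le r(x)/\ell+\Phi(q/x),\qquad 0<x<L.
\label{eq:est1}
\end{equation}
Next, suppose that $h(q,\ell)\le\nu$ with $\nu>0$.
Then $w\ge(q-\nu x)_+$, and in particular $q\le\nu L$.
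Divide Eq.~\eqref{eq:w} by $\sigma$, integrate in $x$ and $q$, and discard the far-end term using $\Phi(c)\ge0$.
Since $\int\dd x\,(q-\nu x)_+/\sigma=\int_0^q\dd q'\,r(q'/\nu)$, we obtain
\begin{equation}
\int_0^q\dd q'\,r(q'/\nu)\le\ell\int_0^q\dd q'\,\Phi\big(h(q',\ell)\big).
\label{eq:est2}
\end{equation}
With $q=jT$, Eq.~\eqref{eq:est1} shows that small currents are admissible.
For admissible currents, Eq.~\eqref{eq:est2} with $\nu=1$ gives $\int_0^{jT}\dd x\,r(x)\le T\Phi(1)$.
Hence $0<\jc<\infty$.

\subsection{Proof of Theorem~\ref{th:envelope}}

Fix $0<\eta<1$ and a partition $0=q_0<\dots<q_n=Q$.
Define $t_0=0$ and
\begin{equation}
\ell_i=\max\big\{1/j_0,\ \min\{(1-\eta)\Lambda(q_i),1/\eta\}\big\},\qquad
t_{i+1}=t_i+\ell_i(q_{i+1}-q_i).
\end{equation}
On the stage $t_i\le t<t_{i+1}$, let
\begin{equation}
\overline W(x,t)=w\big(x,\,q_i+(t-t_i)/\ell_i;\,\ell_i\big).
\end{equation}
This function solves the differential equation in Eq.~\eqref{eq:W} within each stage.
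Between stages it can only jump upward, because the $\ell_i$ are nondecreasing.

Suppose that $T<t_n$, and let $W$ belong to the given protocol.
We show by induction over the stages that $W\le\overline W$ up to time $T$.
Assume this holds at $t_i$.
If $\ell_i=1/j_0$, the cap gives $W(0,t)\le\overline W(0,t)$ throughout the stage.
Otherwise $\ell_i<\Lambda(q_i)$, so the boundary concentration of $\overline W$ exceeds $1$ throughout the stage, while that of $W$ does not.
In either case, Lemma~\ref{lem} applies and completes the induction.

We conclude that $Q=W(0,T)\le\overline W(0,T)<Q$, a contradiction.
Hence $T\ge t_n=\sum_i\ell_i(q_{i+1}-q_i)$.
This is a Riemann sum of a bounded monotone function.
Refining the partition and then letting $\eta\to0$, with monotone convergence, yields Eq.~\eqref{eq:envelope}.

\section{Convexity for homogeneous slabs}
\label{app:convex}

The proof of Theorem~\ref{th:convex} is in the spirit of the concavity maximum principles of Refs.~\cite{korevaar,ishige}.
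Take $\sigma=1$ and $L<\infty$, and regard $c$ as a function of $(x,q)$.
By parabolic regularity~\cite{lsu}, a constant-current solution is smooth on $0\le x\le L$ for $q>0$.
Its normalized flux $u=\partial_qw=-\ell D(c)\partial_xc$ satisfies
\begin{equation}
\partial_qu=\ell\,\partial_x\big[D(c)\partial_xu\big],\qquad u(0,q)=1,\qquad u(L,q)=0 .
\end{equation}
Since $0\le u\le1$, the strong maximum principle gives $0<u<1$ in the interior.
Thus $w$ is strictly convex in $x$ for $q>0$.

For $z\ge0$ and $q\ge0$, define the continuous function
\begin{equation}
Y(z,q)=\min_{0\le x\le L}\big[w(x,q;\ell)+zx\big],\qquad 0\le Y\le\min\{q,zL\}.
\label{eq:Y}
\end{equation}
For $q>0$, the minimizer $X(z,q)$ is unique and continuous.
It equals $0$ if $z\ge c(0,q)$, equals $L$ if $z\le c(L,q)$, and otherwise solves $c(X,q)=z$.
Consequently, $Y$ is continuously differentiable for $q>0$, with
\begin{equation}
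\partial_zY=X,\qquad \partial_qY=u(X,q),\qquad
\partial_z^2Y=-\frac{\ell D(z)}{u(X,q)}\quad\text{where }0<X<L.
\label{eq:dY}
\end{equation}
Moreover, $Y(z,q)=q$ if and only if $h(q,\ell)\le z$.

Fix positive weights with $\theta_1+\theta_2=1$.
Write $\ell_0=\theta_1\ell_1+\theta_2\ell_2$ and $q_0=\theta_1q_1+\theta_2q_2$, and let $Y_i$, $X_i$ and $u_i=u(X_i,q_i)$ refer to $\ell_i$.
We claim that
\begin{equation}
\theta_1Y_1(z,q_1)+\theta_2Y_2(z,q_2)\le Y_0(z,q_0).
\label{eq:three}
\end{equation}
If this fails, then for some $\varepsilon>0$ and $\bar q>0$ the function
\begin{equation}
H=\theta_1Y_1(z,q_1)+\theta_2Y_2(z,q_2)-Y_0(z,q_0)-\varepsilon q_0
\end{equation}
is positive somewhere in the region $z,q_1,q_2\ge0$, $q_0\le\bar q$.
For $z\ge h(\bar q,\ell_0)$, we have $Y_0=q_0$ and hence $H\le0$.
So $H$ attains a positive maximum in the region.
At that point, Eq.~\eqref{eq:Y} gives $Y_0<\min\{q_0,zL\}$.
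Therefore $z>0$, $q_0>0$, $0<X_0<L$ and $u_0>0$.

Consider $i=1,2$ in turn, keeping $q_1$ and $q_2$ at their maximizing values.
If $q_i>0$, we may decrease $q_i$ without leaving the region, so $\partial H/\partial q_i\ge0$.
This says that $u_i\ge u_0+\varepsilon$.
By continuity, $u_i>u_0>0$ for nearby $z$, and in particular $X_i<L$.
For these $z$, the function $X_i$ is Lipschitz, and its derivative is almost everywhere either $0$ or $-\ell_iD(z)/u_i$.
If instead $q_i=0$, then $Y_i$ vanishes for all $z$.
In both cases, $\partial_z^2Y_i>-\ell_iD(z)/u_0$ for almost every nearby $z$.

Summing and using Eq.~\eqref{eq:dY} for $Y_0$, we find that $\partial_zH$ is locally Lipschitz, with
\begin{equation}
\partial_z^2H>\frac{D(z)}{u_0}\left(\ell_0-\theta_1\ell_1-\theta_2\ell_2\right)=0
\end{equation}
almost everywhere near the maximum.
A strictly convex function has no interior maximum, so Eq.~\eqref{eq:three} holds.

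Finally, if $(q_1,\ell_1)$ and $(q_2,\ell_2)$ lie in $S$, then $Y_i(1,q_i)=q_i$ for $i=1,2$.
Equations~\eqref{eq:Y} and \eqref{eq:three} give $Y_0(1,q_0)=q_0$, so $(q_0,\ell_0)\in S$.
This proves Theorem~\ref{th:convex}.

\section{Sharpness of the nonlinear bounds}
\label{app:sharp}

Fix $\sigma$, a length $L\ge3$, and a level $0\le b<1$.
If $L=\infty$, we take $b=0$ and read $bL$ as zero.
Choose smooth positive diffusivities $D_n$ such that
\begin{equation}
\int_b^1D_n=1,\qquad
\int_b^zD_n\to0\quad(b<z<1),\qquad
\int_z^bD_n\to\infty\quad(0\le z<b).
\label{eq:Dn}
\end{equation}
A narrow unit peak just below $c=1$, with a peak of growing mass just below $c=b$ if $b>0$, has these properties on a vanishing background.
Define
\begin{equation}
\Lambda_\infty(q)=r\left(\frac{(q-bL)_+}{1-b}\right),\qquad
M(\ell)=bL+(1-b)\,r^{-1}(\ell),
\end{equation}
for $q<L$ and $\ell<r(L)$.
Suppose that $\Lambda_\infty(1)=1$, and define $Q_\infty(t)$ for $0\le t\le1$ by
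\begin{equation}
t=\int_0^{Q_\infty(t)}\dd q\,\max\{1/\kappa,\Lambda_\infty(q)\}.
\label{eq:Qinf}
\end{equation}
Note that $Q_\infty(1)<2<L$.
We show that, for $T=1$ and $n\to\infty$,
\begin{equation}
\jc\to1\qquad\text{and}\qquad\liminf\Qo/\Qc\ge Q_\infty(1).
\label{eq:limit}
\end{equation}

\subsection{Admissible protocols}

Define a profile $\phi_\ell(x)$ by $\Phi_n(\phi_\ell)=[\Phi_n(1)-r(x)/\ell]_+$, and let $M_n(\ell)=\int_0^L\dd x\,\phi_\ell$.
Both are nondecreasing in $\ell$.
We claim that a protocol is admissible if
\begin{equation}
j(t)\le1/\ell(t)\qquad\text{and}\qquad Q(t)\le M_n\big(\ell(t)\big)
\label{eq:safe}
\end{equation}
for some positive, nondecreasing, Lipschitz function $\ell(t)$.

Indeed, let $W_1=Q(t)-\int_0^x\dd x'\,\phi_{\ell(t)}(x')$.
This function is nonpositive at $t=0$, at the far end, and wherever $\phi_{\ell(t)}$ vanishes.
Where $W_1>0$, we therefore have $-\sigma\partial_x\Phi_n(\phi_{\ell})=1/\ell\ge j\ge\partial_tW_1$.
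Since $W\ge0$, Lemma~\ref{lem} gives $W_1\le W$.
Equation~\eqref{eq:touch} then gives $c(0,t)\le\phi_{\ell}(0)=1$, as claimed.

By Eq.~\eqref{eq:Dn}, $\phi_\ell(x)$ tends to $1$ where $r(x)<\ell$ and to $b$ where $r(x)>\ell$.
Fatou's lemma gives $\liminf M_n\ge M$.
Fix $0<\eta<1$.
Since the $M_n$ are monotone and $M$ is positive and continuous, $M_n\ge(1-\eta)M$ on any compact subinterval of $(0,r(L))$ for large $n$.

Taking $\ell=1$ in Eq.~\eqref{eq:safe} now shows that $\jc\ge1-\eta$ for large $n$.
Taking $\ell(t)=\max\{1/\kappa,\Lambda_\infty(Q_\infty(t))\}$ shows that the protocol with $Q(t)=(1-\eta)Q_\infty(t)$ is admissible for large $n$.
Its current is at most $(1-\eta)\kappa\le\kappa\jc$.
Thus Eq.~\eqref{eq:limit} follows once we prove that $\limsup\jc\le1$.

\subsection{The best constant current}

Suppose that some constant $j\in(1,2)$ is admissible on $[0,1]$ for infinitely many $n$.
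Let $\widetilde W$ be the solution with the same current and the shifted law $\widetilde\Phi_n(c)=\Phi_n(b+c)-\Phi_n(b)$, and let $\tilde h$ be its boundary concentration.
If $b>0$, convexity gives $W\le b(L-x)$ at the time $t_b=bL/j<1$.
Lemma~\ref{lem} then yields
\begin{equation}
W(x,t_b+t)\le b(L-x)+\widetilde W(x,t),
\end{equation}
with equality at $x=0$.
By Eq.~\eqref{eq:touch}, $\tilde h\le\nu:=1-b$ up to the charge $\tilde q=j-bL$.
If $b=0$, this conclusion is just admissibility.

For $q\le\tilde q$, we thus have $\widetilde\Phi_n(\tilde h)\le1$.
Apply Eq.~\eqref{eq:est1} with $q/\nu<x<L$, let $n\to\infty$, and then let $x\to q/\nu$.
The result is
\begin{equation}
\limsup_n\widetilde\Phi_n\big(\tilde h(q,1/j)\big)\le\min\{1,\,j\,r(q/\nu)\}.
\end{equation}
Equation~\eqref{eq:est2} and the reverse Fatou lemma give
\begin{equation}
\int_0^{\tilde q}\dd q\,r(q/\nu)\le\int_0^{\tilde q}\dd q\,\min\{1/j,\,r(q/\nu)\}.
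\end{equation}
Hence $\Lambda_\infty(j)=r(\tilde q/\nu)\le1/j<1$, contradicting $\Lambda_\infty(1)=1$.
This proves Eq.~\eqref{eq:limit}.

\subsection{The three geometries}

\emph{Half-line.}
Take $L=\infty$, $\sigma=1$ and $b=0$.
Then $\Lambda_\infty(q)=q$ and $Q_\infty(1)=\sqrt{2-\kappa^{-2}}$.
For the charging time, take $Q_0=1$.
The scaling of Sec.~\ref{sec:half} gives $\Lambda(q)=q/\jc^2$, so $\Tc\to1$.
For large $n$, the protocol $(1-\eta)Q_\infty$ respects the cap $\kappa/\Tc$.
The time at which it delivers $Q_0$ tends to $(1+\kappa^{-2})/2$ as $\eta\to0$.

\emph{Slab.}
Take $L=3$, $m=1/(1+p)$, $b=(1-m)/3$ and the constant $\sigma=m/(1-b)$.
Then $\Lambda_\infty(q)=[1+(q-1)/m]_+$.
The equality case of Eq.~\eqref{eq:slabint} gives $Q_\infty(1)=(3\kappa-2)/(2\kappa-1)$.

\emph{Two layers.}
Take $L=3$, with $\sigma=\varepsilon$ for $x<\varepsilon$ and $\sigma=1/\varepsilon$ elsewhere, and set $b=(1-\varepsilon)/(3-\varepsilon)$.
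Then $\Lambda_\infty(1)=1$, $\Lambda_\infty=0$ on $[0,1-\varepsilon]$, and $\Lambda_\infty\le1+3\varepsilon$ everywhere.
Equation~\eqref{eq:Qinf} gives
\begin{equation}
1\le(1-\varepsilon)/\kappa+(1+3\varepsilon)\big[Q_\infty(1)-1+\varepsilon\big],
\end{equation}
so $\liminf Q_\infty(1)\ge2-1/\kappa$ as $\varepsilon\to0$.
This completes the proofs of Theorems~\ref{th:half}, \ref{th:slab} and \ref{th:layers}.

\section{Linear media}
\label{app:linear}

\subsection{Comparison with a series circuit}

Rescale time and current so that $T=U(1)=1$ and $j_0=\kappa$.
Let $K$ be the right derivative of $V$, which is nonnegative and nonincreasing.
For $a\ge0$, set $\delta=1-\tau$ and $\Delta=U_a-U$.
The function $\Delta$ is convex, and $\Delta(1)=0$.

Apply the circuit's optimal current $j_a$ to the actual medium, without requiring it to be admissible there.
The response $y_a=\dd U*j_a$ equals $\kappa U(t)$ for $t<\tau$.
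For $t\ge\tau$, we have $\dd U_a*j_a=1$, and an integration by parts gives
\begin{equation}
1-y_a(t)=(\dd\Delta*j_a)(t)=k\Delta(t)-k\int_0^{t-\tau}\dd s\,a\e^{-a(t-\tau-s)}\Delta(s).
\end{equation}
Now $\Qo-Q_a=[\dd V*(P-y_a)](1)$.
Use $P\le\kappa U$ for $t<\tau$ and $P\le1$ for $t\ge\tau$, and exchange the order of integration.
This yields
\begin{equation}
\Qo-Q_a\le k\int_0^1\dd t\,\Delta(t)\Theta_a(t),
\label{eq:gap}
\end{equation}
where
\begin{equation}
\Theta_a(t)=K(1-t)\mathbf 1_{t>\tau}-K_a(\delta-t)\mathbf 1_{t<\delta},\qquad
K_a(s)=\int_{[0,s]}\dd V(v)\,a\e^{-a(s-v)}.
\end{equation}
An atom of $\dd V$ does not contribute to the first term of $\Theta_a$, since it multiplies $\Delta(1)=0$.
We make the integral in Eq.~\eqref{eq:gap} nonpositive by a single-crossing argument of the classical kind~\cite{karlin}.

\emph{One sign change.}
Suppose that $0<t'<t<1$ and $\Theta_a(t)<0$, which requires $t<\delta$.
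We show that $\Theta_a(t')\le0$.
This is clear if $t'\le\tau$.
Otherwise, put $s=\delta-t$ and $s'=\delta-t'>s$.
Then $K_a(s)>K(s+\tau)\ge K(s'+\tau)$, and so
\begin{equation}
K_a(s')=\e^{-a(s'-s)}K_a(s)+\int_s^{s'}\dd v\,a\e^{-a(s'-v)}K(v)\ge K(s'+\tau).
\end{equation}
This is the required inequality.
Hence there is a $t_a\in[0,1]$ with $\Theta_a\le0$ on $(0,t_a)$ and $\Theta_a\ge0$ on $(t_a,1)$.

\emph{Choice of the circuit.}
Consider
\begin{equation}
N(a)=\int_0^1\dd t\,(1-t)\Theta_a(t)
=\int_{[0,\delta]}\dd V(s)\left[s-\int_s^\delta\dd v\,(\tau+v)\,a\e^{-a(v-s)}\right].
\end{equation}
The bracket lies in $[-1,1]$, the endpoint $\delta$ is positive and continuous in $a$, and $\dd V$ has no atoms away from zero.
So $N$ is continuous, and clearly $N(0)\ge0$.
As $a\to\infty$, we have $\tau\to1/\kappa$, and the bracket tends to $-1/\kappa$ for $s<1-1/\kappa$.
Therefore $N(a)\to-V(1-1/\kappa)/\kappa$.
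This limit is negative, because (L) forces $V(t)>0$ for $t>0$.
We can thus choose a finite $a\ge0$ with $N(a)=0$.

\emph{Conclusion.}
Since $\Delta$ is convex on $[0,\infty)$ and vanishes at $1$, the ratio $\rho(t)=\Delta(t)/(1-t)$ is nonincreasing and extends continuously to $[0,1]$.
For the chosen $a$,
\begin{equation}
\int_0^1\dd t\,\Delta\Theta_a=\int_0^1\dd t\,\big[\rho(t)-\rho(t_a)\big](1-t)\Theta_a(t)\le0,
\end{equation}
because the last integrand is nonpositive on both sides of $t_a$.
Equation~\eqref{eq:gap} gives $\Qo\le Q_a$, as required in Sec.~\ref{sec:layers}.

\subsection{The two-layer limit}

Let $a>0$ maximize $Q_a$.
Take a layer with thickness $L_1=\varepsilon$ and diffusivity $D_1=(1+a)\varepsilon$, followed by a sealed layer with $L_2=(1+a)/a$ and $D_2=1/\varepsilon$.
Solving the Laplace-transformed diffusion equation in each layer, with continuous concentration and flux, gives
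\begin{equation}
\hat Z(s)=\frac{A+B}{1+sD_1AB},\qquad
A=\frac{\tanh\big(L_1\sqrt{s/D_1}\big)}{\sqrt{sD_1}},\qquad
B=\frac{\coth\big(L_2\sqrt{s/D_2}\big)}{\sqrt{sD_2}}.
\end{equation}
As $\varepsilon\to0$, we have $A\to1/(1+a)$, $B\to1/(sL_2)$ and $D_1\to0$.
Thus $\hat Z$ tends to the transform of $\dd U_a$, and $1/(s\hat Z)$ to that of $\dd V_a=(1+a)\e^{-at}\dd t$.

By the continuity theorem for Laplace transforms~\cite{feller}, $U\to U_a$ and $V\to V_a$ at every $t>0$.
The convergence is locally uniform because the functions are monotone and the limits are continuous.
For $T=1$, Eq.~\eqref{eq:Qlin} gives
\begin{equation}
\frac{\Qo}{\Qc}=\int_{[0,1]}\dd V(s)\,\min\{\kappa U(1-s),U(1)\}.
\end{equation}
The integrands are uniformly bounded and $\dd V_a$ has no atoms, so the ratio tends to $Q_a=G(\kappa)$.
This completes the proof of Theorem~\ref{th:linear}.

\begin{thebibliography}{99}
\bibitem{sand} H.~J.~S. Sand, Philos. Mag. \textbf{1}, 45 (1901).
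\bibitem{bai} P.~Bai, J.~Li, F.~R. Brushett, and M.~Z. Bazant, Transition of lithium growth mechanisms in liquid electrolytes, Energy Environ. Sci. \textbf{9}, 3221 (2016).
\bibitem{mm} M.~Mannattil and L.~Mahadevan, Optimizing diffusion-limited transport, with applications to electrochemical systems, arXiv:2609.00849.
\bibitem{drummond} R.~Drummond, N.~E. Courtier, D.~A. Howey, L.~D. Couto, and C.~Guiver, Constrained optimal control of monotone systems with applications to battery fast-charging, arXiv:2301.07461.
\bibitem{taghavian} H.~Taghavian, R.~Drummond, and M.~Johansson, When are selector control strategies optimal for constrained monotone systems?, arXiv:2312.08829.
\bibitem{shi} S.~Shi \emph{et al.}, Bang-ride optimal control: Monotonicity, external positivity, and fast battery charging, arXiv:2508.09010.
\bibitem{erickson} K.~B. Erickson, The strong law of large numbers when the mean is undefined, Trans. Am. Math. Soc. \textbf{185}, 371 (1973).
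\bibitem{green} W.~H. Green and G.~A. Ampt, Studies on soil physics, J. Agric. Sci. \textbf{4}, 1 (1911).
\bibitem{mein} R.~G. Mein and C.~L. Larson, Modeling infiltration during a steady rain, Water Resour. Res. \textbf{9}, 384 (1973).
\bibitem{broadbridge} P.~Broadbridge and I.~White, Time to ponding: Comparison of analytic, quasi-analytic, and approximate predictions, Water Resour. Res. \textbf{23}, 2302 (1987).
\bibitem{liu} M.~C. Liu, J.-Y. Parlange, M.~Sivapalan, and W.~Brutsaert, A note on the time compression approximation, Water Resour. Res. \textbf{34}, 3683 (1998).
\bibitem{parlange} J.-Y. Parlange \emph{et al.}, Analytical approximation to the solutions of Richards' equation with applications to infiltration, ponding, and time compression approximation, Adv. Water Resour. \textbf{23}, 189 (1999).
\bibitem{lions} J.-L. Lions, \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires} (Dunod, Paris, 1969).
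\bibitem{lsu} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type} (AMS, Providence, 1968).
\bibitem{ssv} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek, \emph{Bernstein Functions: Theory and Applications} (De Gruyter, Berlin, 2010).
\bibitem{vazquez} J.~L. V\'azquez, \emph{The Porous Medium Equation} (Oxford University Press, Oxford, 2007).
\bibitem{korevaar} N.~J. Korevaar, Convex solutions to nonlinear elliptic and parabolic boundary value problems, Indiana Univ. Math. J. \textbf{32}, 603 (1983).
\bibitem{ishige} K.~Ishige and P.~Salani, Parabolic power concavity and parabolic boundary value problems, arXiv:1307.6482.
\bibitem{karlin} S.~Karlin and A.~Novikoff, Generalized convex inequalities, Pacific J. Math. \textbf{13}, 1251 (1963).
\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. (Wiley, New York, 1971), Sec.~XIII.1.
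\end{thebibliography}

\end{document}
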